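# A short proof that cumulative reinforcement leads to the subgame perfect equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under cumulative proportional reinforcement (CPR), the odds of a player's actions at a node are the total payoffs they have earned so far, each added to a positive initial value. Laslier and Walliser showed that, in a finite generic game of perfect information with positive payoffs, the probability of the subgame perfect path then tends to one almost surely. This paper gives a short self-contained proof. Probability is used once, to show that the difference of two sums of reciprocal indices is a convergent martingale. Exploration and convergence both follow from this fact by a deterministic argument, which also gives the exponent of the speed of learning.

**Key Words:** backward induction, martingale, reinforcement learning, subgame perfect equilibrium, urn process.

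## 1 Introduction

Laslier and Walliser (2002, henceforth LW) considered the repeated play of a finite generic game of perfect information with positive payoffs, in which the CPR rule operates separately at each node. Their main theorem states that the probability of following the subgame perfect equilibrium path tends to 1 almost surely. Their proof rests on two propositions of Laslier, Topol and Walliser (2001, henceforth LTW), one on exploration and one on a decision-maker facing fixed lotteries. The second is carried over to the game by coupling the true process with auxiliary ones.

The present paper proves the same theorem without these propositions and without a coupling. Each time an action is used, record the reciprocal of its current index, and add up these records. An action with twice the index of another is twice as likely to be used, but its record is half as large. All the sums attached to a node therefore grow at the same pace. Now an action that has been used $N$ times, with an average payoff tending to $\mu$, has a sum equivalent to $(\log N)/\mu$. To keep pace with the other actions, the one with the largest $\mu$ must be used infinitely more often than they are.

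Related results exist for other learning rules in the same games. Jehiel and Samet (2005) treat valuations equal to average payoffs, with perturbed choices. Pak and Xu (2016) give two general conditions on valuation rules that ensure convergence to subgame perfect play.¹ For a single decision node, the CPR process is a randomly reinforced urn. Beggs (2005) shows that it eliminates dominated actions. May and Flournoy (2009) find the growth rate of the inferior colour in a two-colour urn. Zhang, Hu, Cheung and Chan (2008, Theorem 4.1) obtain growth exponents for several colours when the conditional mean reinforcements converge to positive limits. Corollary 1 below is the counterpart of their exponents on a tree.

The device of summing reciprocal weights is borrowed from the study of reinforced random walks. The closest source is Tarrès (2004, Proposition 3.1), who shows that such sums stay together and compares them with logarithms. The same martingale appears for urns in Launay (2012), and Rubin's construction in Davis (1990) is its continuous-time relative. What is added here is its combination with an induction on realized average payoffs, which removes all probability from the backward induction. No result from these papers is used in the proofs.

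¹ I rely on the abstract of Pak and Xu and make no detailed comparison with their proofs.

## 2 Game and learning rule

The stage game is a finite tree with root $r$. Each action is identified with the node to which it leads. At a non-terminal node $n$, player $I(n)$ thus selects an element of the set $A(n)$ of immediate successors of $n$. A player may move several times along a path. Each terminal node $m$ carries a utility vector $u(m)$, whose components lie between two constants $\underline u>0$ and $\bar u$. The game is *generic*: no player has the same utility at two terminal nodes.

Backward induction assigns a vector $u^*(n)$ to every node. At a terminal node, $u^*(m)=u(m)$. At a non-terminal node $n$, let $a^*(n)$ be the action that maximizes $u^*_{I(n)}(a)$ over $A(n)$, which is unique by genericity, and set $u^*(n)=u^*(a^*(n))$. The actions $a^*(n)$ form the subgame perfect equilibrium (SPE). Following them from the root gives the SPE path.

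The game is played at periods $t=1,2,\dots$, and $h_t$ denotes the path followed at period $t$. Let $N_t(n)$ be the number of visits to $n$ during the first $t$ periods. Let $U_t(n)$ be the average of the utility vectors obtained at these visits, taken to be zero before the first one. The action-based CPR rule, or *a-CPR rule*, is defined as follows for $a\in A(n)$ and $i=I(n)$.

- *Valuation.* Given an arbitrary constant $v_0(a)>0$, the index of $a$ after $t$ periods is
$$v_t(a)=v_0(a)+N_t(a)\,U_{t,i}(a). \tag{1}$$
- *Decision.* Given all earlier moves, if $n$ is reached at period $t$, then $a$ is chosen with probability
$$p_t(a)=\frac{v_{t-1}(a)}{V_{t-1}(n)},\qquad\text{where } V_t(n)=\sum_{b\in A(n)}v_t(b).$$

The probability $q_t$ of playing the SPE path at period $t$, given the past, is the product of the $p_t(a^*(n))$ along that path.

## 3 Expected vs realized payoffs

This section compares the proof with earlier methods and is not needed to check it.

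The difficulty of the theorem is that the lottery following an action keeps changing while the later players learn. LW carry the choice probabilities up the tree, so that each step of their induction requires a new stochastic argument. They compare the true lotteries with fixed ones, for which LTW supply a convergence theorem. The comparison holds only after a random date that depends on the future of the process, which makes the coupling delicate.

One could instead apply, at each node, an urn theorem that allows the expected payoffs to vary. This is the shortest route I know in the literature, but the urn theorem then contains the difficulty. One way to prove it is to establish exploration by a conditional Borel–Cantelli lemma, and then to show by a drift estimate that a ratio of powers of two indices is eventually a supermartingale (Beggs, 2005; May and Flournoy, 2009). Another combines exploration with two families of supermartingales and a martingale law of large numbers (Zhang et al., 2008). In both cases, the process must also be re-indexed by the random dates at which the node is reached.

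The proof below carries the *realized* averages $U_t(n)$ up the tree, and it never computes an expected payoff. Its martingale is exact from the first period, in the original time scale, whatever happens in the subgames. It therefore needs no coupling, drift estimate, stopping time, Borel–Cantelli lemma or law of large numbers. It uses two textbook facts:

- A martingale starting at zero whose increments $d_t$ satisfy $\sum_t E[d_t^2]<\infty$ converges almost surely to a finite limit (Williams, 1991, Section 12.1).
- If $y_k$ increases strictly to infinity and $(x_{k+1}-x_k)/(y_{k+1}-y_k)\to\ell$, then $x_k/y_k\to\ell$ (the Stolz–Cesàro lemma).

## 4 Convergence results

Let $w_k(a)$ be the index of action $a$ when it has been used exactly $k$ times. Whenever it is defined,
$$v_0(a)+k\underline u\;\le\; w_k(a)\;\le\; v_0(a)+k\bar u. \tag{2}$$
The sum of reciprocal indices of $a$ is
$$S_t(a)=\sum_{s=1}^{t}\frac{\mathbf 1\{a\in h_s\}}{v_{s-1}(a)}=\sum_{k=0}^{N_t(a)-1}\frac1{w_k(a)}. \tag{3}$$
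The first result contains all the probability in the proof.

**Lemma 1** *For two distinct actions $a,b\in A(n)$, the difference $D_t=S_t(a)-S_t(b)$ converges almost surely to a finite limit.*

**Proof.** Condition on the first $t-1$ periods, and let $\rho_t$ be the conditional probability that $n$ is reached at period $t$. The expected value of $S_t(a)-S_{t-1}(a)$ is
$$\rho_t\cdot\frac{v_{t-1}(a)}{V_{t-1}(n)}\cdot\frac1{v_{t-1}(a)}=\frac{\rho_t}{V_{t-1}(n)}.$$
It is the same for $b$, so $D_t$ is a martingale. Since $a$ and $b$ are never used in the same period, (2) bounds the sum of the squared increments of $D_t$ by the finite constant
$$\sum_{k\ge0}\frac1{(v_0(a)+k\underline u)^2}+\sum_{k\ge0}\frac1{(v_0(b)+k\underline u)^2}.$$
Hence $D_t$ converges almost surely. **QED**

The second result is the theorem of LW.

**Theorem 1** *Let the a-CPR rule, with positive initial indices, be applied to a finite generic game of perfect information with positive utilities. Almost surely, $p_t(a^*(n))\to1$ at every non-terminal node $n$. In particular, the probability $q_t$ of playing the SPE path tends to 1 almost surely.*

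**Proof.** Fix an infinite history on which the finitely many differences in Lemma 1 all converge. Almost every history is of this kind, and the rest of the argument is deterministic. For any two actions $a,b$ at the same node,
$$S_t(a)\to\infty\quad\text{implies}\quad S_t(b)/S_t(a)\to1. \tag{4}$$

*Every node is reached infinitely often.* By (2), (3) and the divergence of the harmonic series, $S_t(a)\to\infty$ if and only if $N_t(a)\to\infty$. If a non-terminal node is reached infinitely often, so is one of its successors, and then so are all of them by (4). The claim follows by descending from the root.

*At every node, $U_t(n)\to u^*(n)$.* At a terminal node, equality holds from the first visit on. Consider a non-terminal node $n$, suppose that the claim holds at its successors, and write $i=I(n)$ and $a^*=a^*(n)$. For every $a\in A(n)$, (1) gives
$$v_t(a)/N_t(a)\to u_i^*(a). \tag{5}$$
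Equivalently, $w_k(a)/k\to u_i^*(a)$, and so
$$\frac{\log(k+1)-\log k}{1/w_k(a)}\to u_i^*(a).$$
By (3) and the Stolz–Cesàro lemma, $(\log N_t(a))/S_t(a)\to u_i^*(a)$. For $a\ne a^*$, divide this relation by the one for $a^*$ and use (4):
$$\frac{\log N_t(a)}{\log N_t(a^*)}\to\frac{u_i^*(a)}{u_i^*(a^*)}<1. \tag{6}$$
Since $N_t(a^*)\to\infty$, it follows that
$$N_t(a)/N_t(a^*)\to0. \tag{7}$$
Now $U_t(n)$ is the mean of the vectors $U_t(a)$, $a\in A(n)$, with weights proportional to $N_t(a)$. It therefore tends to $u^*(a^*)=u^*(n)$, which completes the induction.

Relations (5) and (7) thus hold at every non-terminal node. Together they give $v_t(a)/v_t(a^*)\to0$ for $a\neq a^*$, that is, $p_t(a^*)\to1$. Finally, $q_t$ is a finite product of such probabilities. **QED**

Relation (5) shows that an index divided by its number of trials recovers the equilibrium value. Relation (6) gives the speed of learning. To state it, set $\gamma(r)=1$ and
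$$\gamma(a)=\gamma(n)\,\frac{u^*_{I(n)}(a)}{u^*_{I(n)}(n)}\qquad\text{for } a\in A(n).$$
Call a *deviation* any action $a\in A(n)$ other than $a^*(n)$, where $n$ is on the SPE path.

**Corollary 1** *Under the assumptions of Theorem 1, almost surely $N_t(n)=t^{\gamma(n)+o(1)}$ at every node. If there is at least one deviation, and $\bar\gamma<1$ is the largest value of $\gamma$ over deviations, then almost surely $1-q_t=t^{\bar\gamma-1+o(1)}$.*

**Proof.** By (7), $N_t(a^*(n))/N_t(n)\to1$. With (6), this gives $\log N_t(a)/\log N_t(n)\to\gamma(a)/\gamma(n)$ for every $a\in A(n)$. Multiplying these relations along the path from the root, where $N_t(r)=t$, proves the first statement. For a deviation $a$ at node $n$, (5) then gives $v_t(a)=t^{\gamma(a)+o(1)}$ and $V_t(n)=t^{1+o(1)}$. Hence $p_t(a)=t^{\gamma(a)-1+o(1)}$. The second statement follows because $1-q_t$ lies between the largest of these probabilities and their sum. **QED**

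In the example of LW, the first player either stops, with payoffs $(3,3)$, or lets the second choose between $(1,1)$ and $(4,2)$. Over $t$ periods, the outcome $(3,3)$ occurs $t^{3/4+o(1)}$ times and the outcome $(1,1)$ occurs $t^{1/2+o(1)}$ times. The probability of leaving the SPE path is $t^{-1/4+o(1)}$.

## A Appendix

LW mention without proof that genericity can be relaxed to allow ties shared by all players. The argument above covers this case, and a change in Lemma 1 also admits zero utilities.

Suppose that $u_i(m)=u_i(m')$ for one player $i$ implies $u(m)=u(m')$. Call $a\in A(n)$ *optimal* if it maximizes $u^*_{I(n)}$ over $A(n)$. By backward induction, all optimal actions at $n$ have the same vector $u^*$, which is the utility vector of some terminal node and defines $u^*(n)$. The SPE paths are the paths made of optimal actions.

**Theorem 2** *Let the a-CPR rule, with positive initial indices, be applied to a finite game of perfect information with nonnegative utilities, in which a tie for one player is a tie for all. Then the probability of playing some SPE path tends to 1 almost surely.*

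**Proof.** The first step is to recover (4). For distinct $a,b\in A(n)$, the difference $D_t$ is still a martingale. Let $c=\max\{1/v_0(a),1/v_0(b)\}$ and $R_t=c+S_t(a)+S_t(b)$. Then $|D_t-D_{t-1}|=R_t-R_{t-1}\le c$, so that $R_t\le2R_{t-1}$ and
$$\sum_{t\ge1}\left(\frac{D_t-D_{t-1}}{R_{t-1}}\right)^2\le 2c\sum_{t\ge1}\left(\frac1{R_{t-1}}-\frac1{R_t}\right)\le2.$$
The martingale $\sum_{s\le t}(D_s-D_{s-1})/R_{s-1}$ therefore converges almost surely.

Kronecker's lemma (Williams, 1991, Section 12.7) states that if $y_t$ is positive, nondecreasing and unbounded, and $\sum_t x_t/y_t$ converges, then $(x_1+\dots+x_t)/y_t\to0$. Here it gives $D_t/R_{t-1}\to0$ whenever $R_t\to\infty$. In that case $(S_t(a)-S_t(b))/(S_t(a)+S_t(b))\to0$, which proves (4).

Now repeat the proof of Theorem 1 from (4) on, noting that it uses only the upper bound in (2). Take for $a^*$ any optimal action. For every non-optimal $a$ one has $u_i^*(a^*)>u_i^*(a)\ge0$, so (6) and (7) hold. Non-optimal actions thus have vanishing weight in $U_t(n)$, while $U_t(a)\to u^*(n)$ for every optimal $a$. This completes the induction. By (5) and (7), $p_t(a)\to0$ for every non-optimal action, and the theorem follows. **QED**
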